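# Lower Bounds on the Number of Orderings for Minimizing Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata and Konno (2026) minimize a symmetric submodular function on $n$ elements by computing $n-1$ $\alpha$-orderings and contracting one pair after each. We study how many orderings can be saved by contracting more. We consider always-correct algorithms that evaluate the function only while constructing orderings, never undo a contraction, and return an evaluated set. They may choose $\alpha$ adaptively and draw any valid conclusion from the values seen.

Suppose that each ordering starts at an element of minimum value, as an $\alpha$-ordering must for $\alpha>-1$. We prove that exact minimization then needs $\Omega(n)$ orderings in the worst case, and that approximation within any prescribed ratio needs $\Omega(\sqrt n)$. The latter bound is tight for every fixed ratio above two: $O(\sqrt{n/\varepsilon})$ maximum adjacency orderings give ratio $2+\varepsilon$ for $0<\varepsilon\le1$. If the first element may be chosen freely, we prove lower bounds of $\Omega(\sqrt n)$ for exact minimization and $\Omega(n^{1/3})$ for any ratio. The last bound is attained for ratio $3n$.

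## 1 Introduction

Let $f:2^V\to\mathbb R$ be a symmetric submodular function on a set $V$ of $n\ge2$ elements, so that
$$f(X)=f(V\setminus X),\qquad f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(\forall X,Y\subseteq V).$$
We normalize all such functions by $f(\varnothing)=0$, which makes them nonnegative. A subset is *nontrivial* if it differs from $\varnothing$ and $V$. We write $\lambda(f)$ for the least value of a nontrivial subset.

Queyranne [15] computed $\lambda(f)$ by generalizing the minimum-cut algorithm of Nagamochi and Ibaraki [12]. His algorithm constructs a maximum adjacency ordering (MA-ordering), contracts its last two elements, and repeats. Nagamochi [11] showed that minimum degree orderings can be used in the same way. Iwata and Konno [8] placed both in the family of $\alpha$-orderings, in which a prefix $W$ is followed by an element $v$ minimizing $f(W\cup\{v\})+\alpha f(\{v\})$. They proved that the method works for every $\alpha\in[-1,1]$. Each of these algorithms uses $n-1$ orderings and $O(n^3)$ oracle calls. A different, randomized approach of Chekuri and Quanrud [4] uses $\widetilde O(n^2)$ calls for polynomially bounded integer values.

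The usual way to accelerate an ordering-based algorithm is to contract many pairs at once. For graphs, this is done by the algorithm of Nagamochi, Ono, and Ibaraki [13] and by the tests of Padberg and Rinaldi [14]. Brinkmeier [1] developed a variant of this kind for symmetric set functions. Matula [10] showed that the gain is provably large if one accepts ratio $2+\varepsilon$: for an unweighted simple graph, $O(\varepsilon^{-1}\log n)$ orderings suffice. Chekuri and Xu [5] extended his near-linear-time approximation to hypergraphs.

In this paper, we bound what any such contraction rule can achieve for general symmetric submodular functions. An algorithm in our model alternates between constructing an ordering and contracting irrevocably. It may use all values seen so far and unlimited computation. It must always return an evaluated nontrivial set of value at most $\rho\lambda(f)$.

We call an ordering *regular* if its first element has minimum value. Every $\alpha$-ordering with $\alpha>-1$ is regular. An arbitrary first element is allowed in MA-orderings and in the rooted orderings of Fox and Woodruff [6]. The following table gives the worst-case number of orderings. The lower bounds are proved for explicit infinite sequences of $n$.

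| First element | $\rho=1$ | fixed $\rho>2$ | $\rho=3n$ |
|---|---|---|---|
| of minimum value | $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| arbitrary | $\Omega(\sqrt n)$, $O(n)$ | $\Omega(n^{1/3})$, $O(\sqrt n)$ | $\Theta(n^{1/3})$ |

Our first main result (Theorem 1) shows that the $n-1$ orderings of Iwata and Konno are optimal within a factor of four among algorithms using regular orderings. Our second (Theorem 2) shows that Matula's logarithmic bound does not extend to symmetric submodular functions, whatever the ratio and the choice of first elements.

Theorems 3 and 4 supply the matching upper bounds through new analyses of Matula's contraction rule. In particular, a deterministic combinatorial algorithm achieves ratio $2+\varepsilon$ with $O(n^{5/2}/\sqrt\varepsilon)$ oracle calls. The two gaps in the second row remain open.

To our knowledge, the number of orderings has not been bounded from below in this generality. For unrestricted deterministic value queries, the known lower bound for computing $\lambda(f)$ is $2n-2$, due to Lee, Li, Santha, and Zhang [9]. For comparison queries, Fox and Woodruff [6] proved $\Omega(n\log n)$. Both are smaller than the number of values seen in a single ordering. Closest in spirit is the $\Omega(n)$ bound of Chakrabarty, Lee, Sidford, and Wong [3] on subgradient queries for general submodular minimization, where each query reveals $n$ values.

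Two ingredients of our constructions have precedents. Lowering one member of a chain of candidate minimizers is used in [6, 7], and hiding a bipartition in layers of different scales is used in [2]. Our bounds count orderings. They are not lower bounds on unrestricted oracle calls, and they do not cover algorithms with a positive error probability.

Section 2 defines the model. Sections 3 and 4 prove the lower bounds for exact and approximate minimization. Section 5 proves the upper bounds.

## 2 Scans and Safe Runs

For disjoint $A,B\subseteq V$, put
$$\operatorname{adj}_f(A,B):=\tfrac12\,[f(A)+f(B)-f(A\cup B)].$$
We omit the subscript when it is clear. By submodularity, $\operatorname{adj}$ is nonnegative and nondecreasing in each argument. By symmetry, $\operatorname{adj}(A,V\setminus A)=f(A)$.

We represent a contracted ground set by a partition of $V$, whose members are called *blocks*. For an ordering $(B_1,\dots,B_p)$ of the blocks, the *prefixes* are $W_0:=\varnothing$ and $W_i:=B_1\cup\dots\cup B_i$.

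**Definition 1 (Scan).** An ordering $(B_1,\dots,B_p)$ is a *scan* if, for each $i\ge2$, there is an $\alpha_i\ge-1$ such that
$$f(W_{i-1}\cup B_i)+\alpha_i f(B_i)\le f(W_{i-1}\cup B_j)+\alpha_i f(B_j)\qquad(\forall j\ge i).$$
It is *regular* if $f(B_1)\le f(B_j)$ for all $j$. It *inspects* the sets $W_{i-1}\cup B_j$ with $1\le i\le j\le p$.

Every $\alpha$-ordering with $\alpha\ge-1$ is a scan, and it is regular if $\alpha>-1$. Definition 1 also allows the parameter to change within an ordering.

**Definition 2 (Safe Run).** A *run* of length $T$ consists of partitions $\mathcal P_0,\dots,\mathcal P_T$ and a scan of $\mathcal P_{t-1}$ for each $t=1,\dots,T$, subject to the following conditions:

- $\mathcal P_0$ consists of the singletons;
- each block of $\mathcal P_t$ is a union of blocks of $\mathcal P_{t-1}$;
- $\mathcal P_t=\{V\}$ holds exactly for $t=T$.

The run is *regular* if all its scans are. Let $\mathcal Q_t$ consist of the sets inspected in the first $t$ scans and their complements. For $\rho\ge1$, the run is *$\rho$-safe* if the following holds for every $t$ and every symmetric submodular function $g$ that agrees with $f$ on $\mathcal Q_t$: some nontrivial $X$ with $g(X)\le\rho\lambda(g)$ belongs to $\mathcal Q_t$ or is a union of blocks of $\mathcal P_t$.

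Any always-correct algorithm of the kind described in Section 1 produces a $\rho$-safe run, if termination is regarded as contraction to $\{V\}$. Indeed, its first $t$ scans and contractions on $f$ can also occur on $g$, and every set it inspects afterwards is a union of blocks of $\mathcal P_t$. The algorithm of Iwata and Konno gives a $1$-safe run of length $n-1$.

Our lower bounds hold for every safe run on one fixed function. They therefore hold even for the most favorable parameters, tie-breaking, and contractions. We use only the following property of scans.

**Lemma 1.** Let $W$ be a nonempty prefix of a scan, and let $B,B'$ be blocks disjoint from $W$. If $\operatorname{adj}(W,B)>\operatorname{adj}(W,B')$ and $f(B)\le f(B')$, then $B'$ is not the next block.

*Proof.* For a block $A$ disjoint from $W$, we have
$$f(W\cup A)+\alpha f(A)=f(W)-2\operatorname{adj}(W,A)+(1+\alpha)f(A).$$
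For $\alpha\ge-1$, this is strictly smaller at $A=B$ than at $A=B'$. ∎

## 3 Exact Minimization

In this section, we construct a function with long chains of sets, any one of which can be made the minimizer without changing the other values. A scan will be able to inspect these chains only near their ends.

A set $X$ *splits* $E$ if both $E\cap X$ and $E\setminus X$ are nonempty. Let $\chi_E(X)$ be $1$ in this case and $0$ otherwise. This is the cut function of one hyperedge, so it is symmetric and submodular. We say that $X$ *crosses* $R$ if it splits both $R$ and $V\setminus R$. For a nontrivial set $R$, define
$$\psi_R(X):=\begin{cases}0&(X\in\{\varnothing,V\}),\\ 2&(X\text{ crosses }R),\\ 1&(\text{otherwise}).\end{cases}$$
The function $\psi_R$ agrees with $\chi_R+\chi_{V\setminus R}$ except at $R$ and $V\setminus R$, where it is larger by one.

**Lemma 2.** The function $\psi_R$ is symmetric and submodular.

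*Proof.* Symmetry is clear. It suffices to check submodularity for incomparable $X$ and $Y$. Both are nontrivial, so $\psi_R(X)+\psi_R(Y)\ge2$. If one of $X\cap Y$ and $X\cup Y$ equals $R$ or $V\setminus R$, then neither crosses $R$, and their values sum to at most $2$. Otherwise, the inequality follows from that for $\chi_R+\chi_{V\setminus R}$. ∎

Suppose that $V$ is partitioned into a nonempty set $O$ and $q$ linearly ordered sets, called *legs*. The *depth* of an element of a leg is its position $1,2,\dots$ in that leg. For a nonempty subset $B$ of a leg, let $\operatorname{dep}(B)$ be the least depth of its elements. A *tail* is a nonempty final segment of a leg. Put
$$\nu:=\sum_{R}3^{\operatorname{dep}(R)}\psi_R,\qquad C:=\sum_R3^{\operatorname{dep}(R)},$$
where $R$ ranges over all tails. Then $C\le\nu(X)\le2C$ for every nontrivial $X$. Singletons and tails cross no tail, so they have value $C$.

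**Lemma 3.** Let $W,B,B'$ be disjoint nonempty sets, with $B$ contained in a leg. Suppose that a tail $R'$ satisfies
$$B'\subsetneq R',\qquad W\cap R'=\varnothing,\qquad \operatorname{dep}(B)<\operatorname{dep}(R').$$
Then $\operatorname{adj}_\nu(W,B)>\operatorname{adj}_\nu(W,B')$.

*Proof.* Put $d:=\operatorname{dep}(R')$. For a tail $R$ and $A\in\{B,B'\}$, put $\Delta_R(A):=\psi_R(W\cup A)-\psi_R(A)$. Both arguments are nontrivial, so $|\Delta_R(A)|\le1$.

Suppose that $\Delta_R(B)>\chi_R(W)$. Then $W\cup B$ splits $R$ but $W$ does not, so $B$ splits $R$. Moreover, $B$ does not cross $R$ and is disjoint from $O$, which forces $B\subseteq R$. Hence $\Delta_R(B)\le\chi_R(W)$ fails for at most one tail of each depth less than $d$, and for no other tail. When it fails, it fails by one.

For $B'$, we distinguish three cases.

**Case 1 ($R\cap R'=\varnothing$).** The set $B'$ does not cross $R$. The set $W\cup B'$ splits $R'$ and hence splits $V\setminus R$. It splits $R$ whenever $W$ does. Thus $\Delta_R(B')\ge\chi_R(W)$.

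**Case 2 ($R\subseteq R'$).** The set $W\cup B'$ splits $V\setminus R$, because it contains $W$ and misses the first element of $B$. Hence it crosses $R$ whenever $B'$ splits $R$. Thus $\Delta_R(B')\ge0=\chi_R(W)$, and $\Delta_{R'}(B')=1$.

**Case 3 ($R\supsetneq R'$).** The set $B'$ does not cross $R$, so $\Delta_R(B')\ge0\ge\chi_R(W)-1$. There is one such tail of each depth less than $d$.

Combining these bounds, we obtain
$$2\operatorname{adj}_\nu(W,B)-2\operatorname{adj}_\nu(W,B')=\sum_R3^{\operatorname{dep}(R)}\bigl(\Delta_R(B')-\Delta_R(B)\bigr)\ge3^d-2\sum_{e=1}^{d-1}3^e>0.$$
∎

**Theorem 1.** Let $k\ge1$ be an integer.

(a) There is a symmetric submodular function on $n=4k+3$ elements for which every $1$-safe regular run has length at least $k+1=(n+1)/4$.

(b) There is a symmetric submodular function on $n=(k+2)(2k+1)+1$ elements for which every $1$-safe run has length at least $k+1\ge\sqrt{n/3}$.

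*Proof.* Take $O=\{o\}$ and $q$ legs of $2k+1$ elements each, with $q=2$ in (a) and $q=k+2$ in (b). Define
$$f:=\nu+\chi_{V\setminus\{o\}}.$$
The set $\{o\}$ and its complement have value $C$. Every other nontrivial set has value at least $C+1$, with equality for the other singletons and for the tails.

For a tail $R$, replace $\psi_R$ by $\chi_R+\chi_{V\setminus R}$ in the definition of $f$. The resulting symmetric submodular function differs from $f$ only at $R$ and $V\setminus R$, where its value is at most $C-2$. These are its only nontrivial minimizers. Therefore, in a $1$-safe run,
$$\text{every tail outside }\mathcal Q_t\text{ is a union of blocks of }\mathcal P_t.\tag{1}$$

We maintain a collection of *live* legs, consisting of both legs in (a) and at least $q-t$ legs in (b). We show by induction on $t=0,\dots,k$ that no tail of a live leg with depth at most
$$r:=2k+1-2t$$
belongs to $\mathcal Q_t$. By (1), this implies $\mathcal P_t\ne\{V\}$, so scan $t+1$ exists. The case $t=k$ thus proves the theorem.

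The statement is trivial for $t=0$. Suppose that it holds for some $t<k$, and consider scan $t+1$. By (1), each live leg is a union of blocks, and its elements of depth less than $r$ are singleton blocks. In particular, its tail of depth $r-1$ consists of at least two blocks.

In (a), the set $\{o\}$ is a block, so regularity gives $B_1=\{o\}$. In (b), we discard the live leg containing $B_1$, if there is one. In either case, at least two live legs remain, and they are disjoint from $B_1$.

Let $B'$ be the first block of the scan that lies in a tail $R'$ of depth $r-1$ in a live leg. Let $W^*$ be the prefix preceding it. We claim that $W^*$ contains every element $u$ of depth at most $r-2$ in a live leg.

Suppose that $u\notin W^*$. Lemma 3 gives $\operatorname{adj}_\nu(W^*,\{u\})>\operatorname{adj}_\nu(W^*,B')$. The function $\chi_{V\setminus\{o\}}$ equals one on each of $\{u\}$, $B'$, $W^*\cup\{u\}$, and $W^*\cup B'$, so the same inequality holds for $\operatorname{adj}_f$. Since $f(\{u\})=C+1\le f(B')$, this contradicts Lemma 1 and proves the claim.

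Now let $R$ be a tail of depth at most $r-2$ in a live leg. Consider an inspected set $W\cup B$, where $W$ is a prefix and $B$ is a block. It cannot equal $R$, because $R$ is not a single block and does not contain $B_1$. If it equals $V\setminus R$, then it contains the tail of depth $r-1$ of another live leg. At least one block of that tail lies in $W$, so $W\supseteq W^*$. By the claim, $W$ meets $R$, a contradiction. Thus $R\notin\mathcal Q_{t+1}$, which completes the induction. ∎

In (a), scan $t+1$ has at least $4(k-t)$ blocks. Evaluating the inspected sets afresh in every scan therefore takes $\Omega(n^3)$ oracle calls. The theorem does not exclude savings from reusing values across scans.

## 4 Approximate Minimization

In this section, we hide a bipartition whose value is arbitrarily small compared with all others. The elements come in pairs of twins, one on each side, and the twins are arranged in levels. We show that a scan exposes at most one further pair in each level and one further level at each end of a leg, apart from the leg in which it starts.

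**Theorem 2.** Let $k\ge1$ be an integer and let $\rho\ge1$ be any real number.

(a) There is a symmetric submodular function on $n=2(k+1)(2k+1)+2$ elements for which every $\rho$-safe regular run has length at least $k+1\ge\sqrt n/2$.

(b) There is a symmetric submodular function on $n=2(k+1)^2(2k+1)+2$ elements for which every $\rho$-safe run has length at least $k+1\ge(n/4)^{1/3}$.

Put $m:=k+1$, $L:=2k+1$, and $w_j:=(2m)^j$. Take $O=\{o_0,o_1\}$ and $q$ legs, with $q=1$ in (a) and $q=k+1$ in (b). Each leg $\Lambda$ is a lexicographically ordered copy of
$$\{(j,i,s): 1\le j\le L,\ 1\le i\le m,\ s\in\{0,1\}\}.$$
We call $j$ the *level*, $i$ the *index*, and $s$ the *side*. The elements $(j,i,0)$ and $(j,i,1)$ are *twins*, and $o_s$ lies on side $s$. Let $S\subseteq V$ be the set of all elements on side $0$. Let $\Lambda_j$ be the tail formed by levels $j,\dots,L$ of $\Lambda$.

We construct a capacitated forest with one tree for each side. For each leg and each side $s$, take a path $y_0^s,y_1^s,\dots,y_L^s$, where $y_0^s=o_s$ and the other vertices are auxiliary. The edge $y_j^sy_{j+1}^s$ has capacity $(m-1)w_j$. Attach each element $(j,i,s)$ to $y_j^s$ as a leaf, by an edge of capacity $w_j$.

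A *labeling for* $X\subseteq V$ assigns $1$ to $X$, $0$ to $V\setminus X$, and $0$ or $1$ to each auxiliary vertex. Its cost is the total capacity of the edges whose ends have different labels. Let $h(X)$ be the minimum cost.

Complementing labels shows that $h$ is symmetric. Taking the pointwise minimum and maximum of two optimal labelings shows that it is submodular. It is integer-valued and vanishes exactly on $\varnothing$, $S$, $V\setminus S$, and $V$. With $\nu$ and $C$ as in Section 3, fix $M>2\rho C$ and define
$$f:=Mh+\nu.$$
Note that $h(X)<h(Y)$ implies $f(X)<f(Y)$.

For $j\ge1$, the edges at $y_j^s$ have total capacity less than $2mw_j$. An optimal labeling cuts less than $mw_j$ of this capacity, since otherwise we could improve it by changing the label of $y_j^s$. Hence every optimal labeling has the following properties.

**(L1)** If all leaves at $y_j^s$ have the same label, then $y_j^s$ has that label.

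**(L2)** If $y_{j+1}^s$ and at least one leaf at $y_j^s$ have label $0$, then $y_j^s$ has label $0$.

For a nonempty union $U$ of pairs of twins, let $\sigma_U$ be the permutation of $V$ that exchanges the twins in $U$. We say that $U$ is *hidden at time $t$* if $h(\sigma_UX)=h(X)$ for every $X\in\mathcal Q_t$.

**Lemma 4.** If $U$ is hidden at time $t$ of a $\rho$-safe run on $f$, then $S$ and $U$ are unions of blocks of $\mathcal P_t$.

*Proof.* Put $S':=\sigma_US=S\triangle U$. Since $h(S)=0<h(S')$ and $U$ is hidden, neither $S$ nor $S'$ belongs to $\mathcal Q_t$.

The symmetric submodular function $g(X):=Mh(\sigma_UX)+\nu(X)$ agrees with $f$ on $\mathcal Q_t$. We have $g(S')\le2C$, whereas every nontrivial set other than $S'$ and its complement has value at least $M>2\rho C$. By safety, $S'$ is a union of blocks. The same argument with $g=f$ applies to $S$. Hence $U=S\triangle S'$ is also a union of blocks. ∎

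*Proof of Theorem 2.* We maintain a collection of live legs, consisting of the only leg in (a) and at least $q-t$ legs in (b). For $t=0,\dots,k$, put
$$a:=t+1,\qquad b:=L-t,\qquad r:=k-t.$$
We show by induction that the following subsets of each live leg $\Lambda$ are hidden at time $t$:

**(H1)** the tails $\Lambda_j$ with $a\le j\le b$;

**(H2)** the pairs of twins of level $j$ and index $i$ with $a\le j<b$ and $i\le r$.

Since $a\le b$, Lemma 4 then gives $\mathcal P_t\ne\{V\}$. Thus scan $t+1$ exists, and the case $t=k$ proves the theorem.

The statement is trivial for $t=0$. Suppose that it holds for some $t<k$, so that $1\le r<m$ and $a\le b-2$. We analyze scan $t+1$ in four steps.

**Step 1 (The blocks).** By Lemma 4, every block lies on one side. In a live leg, each of the levels $a,\dots,b-1$ is a union of blocks, and so is $\Lambda_b$. In levels $a,\dots,b-1$, every element of index at most $r$ is a singleton block.

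Call $(j,r,s)$ and $(j,m,s)$ the *guards* of level $j$ on side $s$. For $a\le j<b$, they lie in different blocks. It follows that
$$h(B)\ge w_j\quad\text{for every block }B\subseteq\Lambda_j\qquad(a\le j<b).\tag{2}$$
Indeed, $B$ misses a guard of level $j$ on its own side. Every edge on the path from that guard to an element of $B$ has capacity at least $w_j$.

In (a), the block containing $o_0$ is disjoint from $\Lambda_a$. Giving label $0$ to all auxiliary vertices shows that its $h$-value is at most $m\sum_{j=0}^{a-1}w_j<w_a$. By (2) and regularity, $B_1$ is not contained in $\Lambda_a$. In (b), we discard the live leg with $B_1\subseteq\Lambda_a$, if there is one. From now on, fix a remaining live leg $\Lambda$. It satisfies $B_1\cap\Lambda_a=\varnothing$.

**Step 2 (Forced labels).** We say that level $j$ is *low* for a set $X$ if one of the following holds:

- $X$ contains no element of level $j$;
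- $X$ misses a guard of level $j$ on each side, and level $j+1$ is low for $X$.

By (L1) and (L2), every optimal labeling for $X$ then assigns $0$ to both $y_j^0$ and $y_j^1$.

Let $G_j$ be the tail starting at $(j,r,0)$. For any set $W$ and any block $B$, level $j$ is low for $W\cup B$ under either of the conditions
$$W\cap\Lambda_j=\varnothing,\qquad a\le j\le b-1,\tag{3}$$
$$W\cap G_j=\varnothing,\qquad a\le j\le b-2.\tag{4}$$
To see this, note that under either condition $W\cup B$ misses a guard of level $j$ on each side. Under (3), it is disjoint from level $j$ or from level $j+1$, because $B$ cannot meet both. Under (4), level $j+1$ is low by (3).

**Step 3 (The order of the scan).** Let $a\le j\le b-2$, and let $R'$ be $G_j$ or $\Lambda_{j+1}$. Each is a union of at least two blocks. We claim that
$$\text{every prefix meeting }R'\text{ contains all elements of level }j\text{ outside }R'.\tag{5}$$

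Let $B'$ be the first block of the scan contained in $R'$, and let $W$ be the preceding prefix. It is nonempty by Step 1. Suppose that a block $B$ in level $j$ is disjoint from $W\cup R'$. Lemma 3 gives $\operatorname{adj}_\nu(W,B)>\operatorname{adj}_\nu(W,B')$.

We next show that $\operatorname{adj}_h(W,B')=0$. If $B'$ lies in a level less than $b$, let $p$ be that level. Otherwise, put $p:=b-1$. Level $p$ is low for $W\cup B'$, by (3) if $p>j$ and by (4) if $p=j$.

Take an optimal labeling for $W\cup B'$, and let $s$ be the side of $B'$. The vertex $y_p^s$ has label $0$, and no component of the forest minus $y_p^s$ meets both $W$ and $B'$. Keeping the labels $1$ only in the components that meet $B'$ gives a labeling for $B'$. Keeping them only in the other components gives a labeling for $W$. Their costs add up to $h(W\cup B')$, so $\operatorname{adj}_h(W,B')=0$. Since $\operatorname{adj}_h(W,B)\ge0$, we conclude that $\operatorname{adj}_f(W,B)>\operatorname{adj}_f(W,B')$.

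It remains to compare $f(B)$ and $f(B')$. If $R'=G_j$, then $B$ is a singleton, so (2) gives $h(B)\le w_j\le h(B')$, and also $\nu(B)=C\le\nu(B')$. If $R'=\Lambda_{j+1}$, then (2) gives $h(B)\le mw_j<w_{j+1}\le h(B')$. In both cases $f(B)\le f(B')$, which contradicts Lemma 1. This proves (5).

**Step 4 (The hidden sets).** The sets listed in (H1) and (H2) for time $t+1$ are among those listed for time $t$. By the symmetry of $h$, it suffices to show that each such set $U$ satisfies $h(\sigma_UX)=h(X)$ for every newly inspected set $X=W\cup B$. Here $W$ is a prefix and $B$ is a block.

First, let $U=\Lambda_j$ with $a+1\le j\le b-1$.

- If $W$ meets $U$, then it contains level $j-1$ by (5). By (L1), both $y_{j-1}^0$ and $y_{j-1}^1$ have label $1$ in every optimal labeling for $X$ or $\sigma_UX$.
- Otherwise, level $j$ is low for $X$ by (3), and hence also for $\sigma_UX$. Both $y_j^0$ and $y_j^1$ then have label $0$.

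In either case, exchange the labels of the two sides, including the auxiliary vertices, in levels $j,\dots,L$. This preserves the cost and turns an optimal labeling for either of $X$ and $\sigma_UX$ into a labeling for the other. Thus $h(\sigma_UX)=h(X)$.

Second, let $U$ be a pair of twins of level $j$ and index at most $r-1$, with $a+1\le j\le b-2$. If $W$ meets $G_j$, then $U\subseteq W$ by (5), so $\sigma_UX=X$. Otherwise, level $j$ is low for $X$ by (4). It is also low for $\sigma_UX$, because $U$ contains no guard. Both $y_j^0$ and $y_j^1$ have label $0$, so exchanging the labels of the twins preserves the cost. Again $h(\sigma_UX)=h(X)$, which completes the induction. ∎

## 5 Matching Upper Bounds

In this section, we show that neither exponent in Theorem 2 can be increased. We use Matula's contraction rule [10], with $\operatorname{adj}$ in place of adjacency in a graph. An MA-ordering is a scan in which each $B_i$ maximizes $\operatorname{adj}(W_{i-1},B)$ over the remaining blocks $B$.

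**Algorithm 1** $\mathsf{Contract}(V,f,\rho)$

1. Let $\mathcal P_0$ consist of the singletons, and set $t\gets1$.
2. Let $\mu_t$ be the least value of a block in $\mathcal P_0,\dots,\mathcal P_{t-1}$, and set $\tau_t\gets\mu_t/\rho$.
3. Construct an MA-ordering $(B_1,\dots,B_p)$ of $\mathcal P_{t-1}$.
4. Obtain $\mathcal P_t$ by merging $B_{i-1}$ and $B_i$ for every $i\ge2$ with $\operatorname{adj}(W_{i-1},B_i)\ge\tau_t$.
5. If $\mathcal P_t=\{V\}$, return a block that attained $\mu_t$. Otherwise, increase $t$ by one and go to line 2.

The last two blocks are always merged, since $\operatorname{adj}(W_{p-1},B_p)=f(B_p)\ge\tau_t$. The thresholds $\tau_t$ are nonincreasing. They are positive in every scan except possibly the last, because a zero threshold merges all blocks.

For correctness, we use Lemma 1 of Iwata and Konno [8]. Let $u$ be a submodular function on $E=\{v_1,\dots,v_i\}$, and suppose that each $v_j$ minimizes $u(\{v_1,\dots,v_{j-1},v\})$ over the remaining elements $v$. The lemma states that every $Y\subseteq E$ containing exactly one of $v_{i-1}$ and $v_i$ satisfies
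$$u(Y)+u(E\setminus Y)\ge\min_{v\in Y}u(\{v\})+u(E\setminus\{v_i\}).$$

**Lemma 5.** For any choice of the first blocks, Algorithm 1 produces a $\rho$-safe run and returns a nontrivial set of value at most $\rho\lambda(f)$.

*Proof.* Consider an MA-ordering and a union $X$ of blocks that contains exactly one of $B_{i-1}$ and $B_i$. Apply the quoted lemma on the ground set $\{B_1,\dots,B_i\}$ to $u(Y):=f(Y)-\sum_{B_j\subseteq Y}f(B_j)$. It gives
$$f(W_i\cap X)+f(W_i\setminus X)\ge f(W_{i-1})+f(B_i).$$
Hence
$$f(X)\ge\operatorname{adj}(W_i\cap X,W_i\setminus X)\ge\operatorname{adj}(W_{i-1},B_i).$$

Let $g$ be a symmetric submodular function that agrees with $f$ on $\mathcal Q_t$. The first $t$ scans are MA-orderings for $g$ with the same adjacencies. Suppose that a nontrivial minimizer $X$ of $g$ is not a union of blocks of $\mathcal P_t$, and let $s\le t$ be the first scan after which this happens. The inequality above gives $g(X)\ge\tau_s$. An inspected block therefore has value $\mu_s\le\rho\lambda(g)$, which proves safety. Taking $g=f$ and $t=T$ proves the second assertion. ∎

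We call the blocks of $\mathcal P_t$ the *segments* of scan $t$. They inherit an order from that scan. When a new segment begins, no remaining block has adjacency greater than $\tau_t$ to the current prefix. Thus
$$\operatorname{adj}(Y,B)\le\tau_t\tag{6}$$
whenever $B\in\mathcal P_{t-1}$ and $Y$ is contained in the union of the segments preceding the one containing $B$. Applying (6) repeatedly, we find that blocks $A_1,\dots,A_p\in\mathcal P_{t-1}$ lying in distinct segments satisfy
$$f(A_1\cup\dots\cup A_p)\ge\sum_{i=1}^pf(A_i)-2p\tau_t.\tag{7}$$

For graphs, Matula's analysis shows that every scan removes a constant fraction of the edges. We show instead that a scan with few contractions is soon followed by many.

**Lemma 6.** Let $\rho>2$, $\gamma:=1/2-1/\rho$, and $N:=|\mathcal P_{s-1}|$. Suppose that exactly $p$ segments of scan $s$ contain more than one block. If the run has at least $s+p$ scans, then $|\mathcal P_{s+p}|\le(1-\gamma)N$.

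*Proof.* Since $p\ge1$, we have $\tau_s>0$. Let $H$ be the union of these $p$ segments. The number of blocks meeting $H$ is $p$ after scan $s$ and never reaches zero. Hence some scan $t$ with $s<t\le s+p$ does not decrease it. The blocks of $\mathcal P_{t-1}$ that meet $H$ then lie in distinct segments of scan $t$. Let $H'\supseteq H$ be their union.

Put $\mathcal A:=\mathcal P_{s-1}\cap\mathcal P_t$. Let $A$ be its union, and put
$$F:=\sum_{B\in\mathcal A}f(B),\qquad Y:=V\setminus(A\cup H).$$
In scan $s$, every block in $A\cup Y$ forms a segment by itself. By (7) and subadditivity,
$$f(A\cup Y)-f(Y)\ge F-2N\tau_s.$$
The sets $A$ and $H'$ are disjoint, and the blocks in $A\cup H'$ lie in distinct segments of scan $t$. By submodularity, (7), and $\tau_t\le\tau_s$,
$$f(A\cup H)-f(H)\ge f(A\cup H')-f(H')\ge F-2N\tau_s.$$
Symmetry gives $f(A\cup Y)=f(H)$ and $f(A\cup H)=f(Y)$. Adding the two inequalities therefore yields $F\le2N\tau_s$.

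Each member of $\mathcal A$ has value at least $\rho\tau_s$, so $|\mathcal A|\le2N/\rho$. Every other block of $\mathcal P_t$ contains at least two blocks of $\mathcal P_{s-1}$. Thus $|\mathcal P_t|\le(N+|\mathcal A|)/2\le(1-\gamma)N$. ∎

**Theorem 3.** Let $0<\varepsilon\le1$ and $\rho=2+\varepsilon$. For any choice of the first blocks, and in particular for regular scans, Algorithm 1 uses $O(\sqrt{n/\varepsilon})$ orderings and $O(n^{5/2}/\sqrt\varepsilon)$ oracle calls.

*Proof.* We have $\gamma=1/2-1/\rho\ge\varepsilon/6$. Suppose that $N\ge1/\gamma$ blocks remain, and put $p:=\lceil\sqrt{\gamma N}\rceil$. If each of the next $p$ scans has at least $p$ segments with more than one block, these scans remove at least $p^2\ge\gamma N$ blocks. Otherwise, we apply Lemma 6 to a scan with fewer such segments. In either case, within $2p\le4\sqrt{\gamma N}$ scans, the run ends or at most $(1-\gamma)N$ blocks remain.

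The total length of these stages is at most
$$\sum_{i\ge0}4\sqrt{\gamma n(1-\gamma)^i}=\frac{4\sqrt{\gamma n}}{1-\sqrt{1-\gamma}}\le8\sqrt{n/\gamma}.$$
Once fewer than $1/\gamma$ blocks remain, at most $\min\{n,1/\gamma\}\le\sqrt{n/\gamma}$ further scans are needed. Each scan takes $O(n^2)$ oracle calls. ∎

We finally use the freedom to choose the first block. We need two identities, both obtained by expanding the definition of $\operatorname{adj}$. For disjoint $X,Y,Z$, we have
$$\operatorname{adj}(X,Y\cup Z)=\operatorname{adj}(X,Y)+\operatorname{adj}(X\cup Y,Z)-\operatorname{adj}(Y,Z).\tag{8}$$
If in addition $X\cup Y\cup Z=V$, then symmetry gives
$$f(X)=\operatorname{adj}(X,Y)+\operatorname{adj}(X,Z).\tag{9}$$

**Theorem 4.** Let $\rho=3n$, and start each scan after the first with the last segment of the preceding scan. Then Algorithm 1 uses at most $3n^{1/3}+1$ orderings.

*Proof.* Let $T\le n-1$ be the length of the run. For $t<T$, consider a segment $K$ of scan $t$. Let $Y$ and $Z$ be the unions of the earlier and the later segments, respectively. Call $K$ a *sink* if it is not the first segment and
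$$\operatorname{adj}(K,Z)\le(n-t)\tau_t.$$
The last segment is always a sink. We show that every scan loses a sink and that sinks grow quadratically.

Let $B\in\mathcal P_{t-1}$ lie in a sink $K$. By (8), (6), monotonicity, and (9),
$$\operatorname{adj}(B,V\setminus K)\le\tau_t+f(Z)-\operatorname{adj}(Y,Z)=\tau_t+\operatorname{adj}(K,Z)\le(n-t+1)\tau_t.\tag{10}$$
Since $f(B)\ge3n\tau_t>0$, we have $B\ne K$. Thus $K$ contains at least two blocks of $\mathcal P_{t-1}$.

For $t\ge2$, these blocks are segments of scan $t-1$. The latest of them in that scan is not its first segment, and all subsequent segments lie outside $K$. By (10), it is a sink of scan $t-1$. Hence every sink of scan $t$ contains a sink of scan $t-1$.

On the other hand, the last segment of scan $t-1$ is a sink that goes into the first segment of scan $t$. The number $p_t$ of sinks therefore satisfies $1\le p_t\le p_{t-1}-1$ for $2\le t<T$. It follows that
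$$T\le t+p_t\qquad(1\le t<T).\tag{11}$$

Now let $K_t$ be a sink of scan $t$. Choose a chain $K_1\subsetneq\dots\subsetneq K_t$ in which $K_j$ is a sink of scan $j$. For $3\le j\le t$, put $D:=K_j\setminus K_{j-2}$. For every $s\le j-2$, the set $D$ is a union of segments of scan $s$. We claim that each such scan merges two blocks inside $D$.

Suppose that scan $s$ does not. Take a block $B\in\mathcal P_{s-1}$ contained in $K_j\setminus K_{j-1}$, and put $E:=V\setminus K_j$. By (9) and (8),
$$f(B)\le\operatorname{adj}(B,D\setminus B)+\operatorname{adj}(B,E)+\operatorname{adj}(B\cup E,K_{j-2}).$$
We bound the three terms separately.

- The first is less than $n\tau_s$, by subadditivity and (7) applied to the fewer than $n$ blocks in $D$.
- The second is at most $n\tau_j$, by (10) applied to the block of $\mathcal P_{j-1}$ containing $B$.
- The third is at most $n\tau_{j-1}$, by (10) applied to the block $K_{j-2}$ in the sink $K_{j-1}$, since $B\cup E$ is disjoint from $K_{j-1}$.

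Thus $f(B)<3n\tau_s=\mu_s$, a contradiction. This proves the claim.

The number of blocks in $D$ therefore decreases in each of the first $j-2$ scans, so $|D|\ge j-1$. Summing over $j=t,t-2,\dots$ with $j\ge3$, and counting one element of the innermost remaining sink, gives $|K_t|\ge t^2/4$. The sinks of one scan are disjoint, so $p_t\le4n/t^2$.

Take $t=\lceil2n^{1/3}\rceil$. Either $T\le t$, or (11) gives $T\le t+n^{1/3}$. In both cases, $T\le3n^{1/3}+1$. ∎
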